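# Hardness of Properly Learning Latent Variables in Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study proper learning of Gaussian graphical models with latent variables when the graph on the $p$ observed variables is known but its edge weights are not. Suppose that the graph has maximum degree three and that there are at most $p^\varepsilon$ latent variables. We show that, unless NP ⊆ BPP, no polynomial-time algorithm can output a sparse plus low-rank model within total variation distance $0.99$ of the truth. This holds even if the output may use $p^a$ latent variables and *any* graph with $p^{1+b}$ edges, for all positive constants with $a+11b<1$. If the output must keep the given graph, hardness holds with a single true latent variable. The proofs combine functional equations over a free group with a masking construction that makes extra edges useless.

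## 1 Introduction

### 1.1 Setup

Consider a centered Gaussian vector with $p$ observed and $r$ latent coordinates. Marginalizing over the latent ones gives the observed precision matrix
$$\Theta^*=S^*-L^*,\qquad L^*\succeq0,\quad \operatorname{rank}L^*\le r,$$
where $S^*$ is supported on the conditional independence graph $G$. Following Chandrasekaran, Parrilo and Willsky [CPW12], most estimators for this model return a sparse matrix together with a low-rank one.

Soltani and Hegde [SH17] seek estimators that are *proper*, so that the output has as few latent variables as the truth, and *universal*, so that the running time does not suffer from the spectrum of the model. They are motivated by the case in which the edges of $G$ are known in advance. Their algorithms assume more, namely that the matrix $S^*$ itself is known.

This leaves a basic question. Is it enough to know the graph? With no latent variables, maximum likelihood on a known graph is a convex program [Dem72]. With a few, one might hope to succeed after allowing some extra latent variables and some extra edges.

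### 1.2 Our contributions

We show that knowing the graph is not enough.

**Any output graph.** Given a degree-three graph and a model on it with $p^\varepsilon$ latent variables, it is NP-hard under randomized reductions to fit any model with $p^a$ latent variables and $p^{1+b}$ edges, when $a+11b<1$. The exponent $a$ can approach the trivial value $1$. Taking $a=b=1/13$ shows that a model with $O(p^{1+\varepsilon})$ parameters cannot be fitted efficiently with $p^{14/13}$.

**One latent variable.** If the output must be supported on $G$, it is NP-hard to distinguish one latent variable from $p^{1-\varepsilon}$. On degree-three graphs, it is NP-hard to distinguish one from $p^{1/2-\varepsilon}$.

**Any accuracy and sample size.** These results hold for every polynomial number of samples and every constant total variation error below $1$.

*Table 1. Hardness results for low-rank fitting.*

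| Problem | Reference | True rank | Output rank | Extra free entries |
|---|---|---|---|---|
| Diagonal plus psd | [TVX22] | $r$, part of the input | $r$ | none |
| Psd completion | [CH25] | large constant $r$ | $2^{(1-o(1))r/2}$ | none |
| Learning, known graph | **This paper** | $1$ | $p^{1-\varepsilon}$ | none |
| Learning, known graph of degree 3 | **This paper** | $1$ | $p^{1/2-\varepsilon}$ | none |
| Learning, known graph of degree 3 | **This paper** | $p^\varepsilon$ | $p^a$ | any $p^{1+b}$ |

### 1.3 Techniques

We first encode a 3-CNF formula as a system of linear functional equations. A satisfiable formula gives a solution in rational functions of degree one. An unsatisfiable formula gives no suitably normalized rational solution of any degree. The reason is that the residues of a solution form a flow on a graph whose components have at most one cycle each, and one of these cycles spells out a satisfying assignment. Low degree is then expressed as low rank.

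A sparse Gaussian model can simulate a linear circuit, and this gives hardness on a fixed graph. However, a learner who may add edges can connect internal wires of the circuit and bypass the equations.

To prevent this, we split each value into $t$ masked shares, stored as the coefficients of a polynomial. The value is the evaluation of this polynomial at a random point. Two values stored at the same point can be multiplied with $2t-1$ edges. Two values stored at independent points need about $t^2$. We use a common point exactly for the products that the true model needs. The main work is to show that this protection survives an arbitrary sparse graph and an arbitrary low-rank term acting together.

## 2 Relation to Prior Work

Algorithms for latent variable models include convex programs [CPW12, MXZ13, MEH14] and non-convex methods [SH17, XMG17]. Their statistical guarantees assume eigenvalue bounds, incoherence or related conditions. Our results show that some assumption is necessary for every efficient method of this form, even when the graph is given.

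Tunçel, Vavasis and Xu [TVX22] prove NP-hardness for diagonal plus low-rank decomposition, and for prescribed patterns, when the rank is not relaxed. Rank gaps for matrix completion appear in [HMRW14, CH25]. Guruswami, Ren and Tang [GRT26] prove gaps for matrix spaces over finite fields that contain a rank-one matrix. In all these problems the free entries, or the ambient matrix space, are fixed by the input. We know of no earlier hardness result for latent variable Gaussian models in which both the rank and the graph are relaxed polynomially. Such a result needs a lower bound of the kind studied in matrix rigidity [Val77].

We use several known ideas.

- Recovering a rational function from a Hankel matrix is classical [WB86]. Hankel matrices also drive recent polynomial-factor hardness results for lattices [HS26, Gao26].
- Labeled graphs for subgroups of free groups are due to Stallings [Sta83], and were used for hardness in [BMMW00].
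- Additive masking of circuits comes from [ISW03]. Storing a secret as the value of a polynomial at a random point is due to Goudarzi, Joux and Rivain [GJR18].
- Lemma 7 is a linear independence argument in the style of Shoup and Smolensky [SS96].

## 3 Preliminaries

We identify a precision matrix with its centered Gaussian distribution and with its quadratic form $\Theta[X]=X^T\Theta X$. Logarithms are in base two.

Let $\mathrm{LVM}(G,r)$ be the set of matrices $S-L\succ0$ in which $S$ is supported on the diagonal and the edges of $G$, $L\succeq0$, and $\operatorname{rank}L\le r$. Let $\mathrm{SL}(s,\rho)$ be the set of matrices $\hat S-\hat L\succ0$ in which $\hat S,\hat L$ are symmetric, $\hat S$ has at most $s$ nonzero entries above the diagonal, and $\operatorname{rank}\hat L\le\rho$. We impose no sign on $\hat L$, so outputs in the convention $S+L$ of [SH17] are included.

The Hellinger affinity is
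$$\operatorname{Aff}(\Theta,\hat\Theta)=\prod_i\Big(\frac{2\sqrt{\lambda_i}}{1+\lambda_i}\Big)^{1/2},$$
where the $\lambda_i$ are the eigenvalues of $\Theta^{-1}\hat\Theta$. It satisfies $d_{TV}\ge1-\operatorname{Aff}$.

Our constructions have a scale parameter $\Lambda$. A quantity is *moderate* if it is bounded by $2^{\mathrm{poly}(p)}$, for a polynomial that depends neither on $\Lambda$ nor on the learner's output. It is *negligible* if it is bounded by a moderate quantity divided by $\Lambda$. We choose $\Lambda=2^{p^{C_0}}$ last, with $C_0$ a large constant.

We use four standard facts.

**(F1)** If $B$ is a rational matrix of polynomial bit size, then every real vector $y$ is within a moderate multiple of $\|By\|$ of $\ker B$. This follows from Cramer's rule.

**(F2)** A polynomial of degree less than $n$ can be evaluated at $n$ given rational points by a linear circuit of size $n\log^{O(1)}n$. The circuit has rational constants and can be constructed in polynomial time [GG13, Chapters 8–10].

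**(F3)** Deleting $d<n/2$ edges from a hypercube with $n$ vertices leaves a component with at least $n-d$ vertices. This holds because every set of at most $n/2$ vertices has at least as many boundary edges as vertices.

**(F4)** The matrices $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a free group [San47]. Also, if $w_1,w_2\in SL_2(\mathbb C)$ and $\det(w_1w_2-w_2w_1)=0$, then their commutator has trace $2$, so they have a common eigenvector [Bea83, Theorem 4.3.5].

## 4 Reductions and Analysis

We state the results and then describe the reduction. All proofs are in the appendix.

**Theorem 1 (Any output graph).** *Fix $a,b,\varepsilon>0$ with $a+11b<1$. A randomized polynomial-time algorithm maps a 3-CNF formula to a graph $G$ of maximum degree three on $p$ vertices and a rational matrix $\tilde\Theta\succ0$, with the following properties.*

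1. *If the formula is satisfiable, some $\Theta^*\in\mathrm{LVM}(G,p^\varepsilon)$ has $d_{T V}(\Theta^*,\tilde\Theta)\le2^{-p}$.*
2. *If it is unsatisfiable, then with probability at least $1-2^{-p}$, every $\hat\Theta\in\mathrm{SL}(p^{1+b},p^a)$ has $\operatorname{Aff}(\tilde\Theta,\hat\Theta)\le\exp(-p^a/2000)$.*

**Theorem 2 (One latent variable).** *Fix $0<\varepsilon<1/2$ and let $\rho=p^{1-\varepsilon}$. A deterministic polynomial-time algorithm maps a 3-CNF formula to a pair $(G,\tilde\Theta)$ with the following properties.*

1. *If the formula is satisfiable, some $\Theta^*\in\mathrm{LVM}(G,1)$ has $d_{TV}(\Theta^*,\tilde\Theta)\le2^{-p}$.*
2. *If it is unsatisfiable, every $\hat\Theta=\hat S-\hat L\succ0$ with $\hat S$ supported on $G$ and $\operatorname{rank}\hat L\le\rho$ has $\operatorname{Aff}(\tilde\Theta,\hat\Theta)\le e^{-\rho/2000}$.*

*With $\rho=p^{1/2-\varepsilon}$, the graph can be required to have maximum degree three.*

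A *learner* receives $G$, a rank bound, an integer $B$ with $2^{-B}I\preceq\Theta^*\preceq S^*\preceq2^BI$, and samples to any polynomial number of bits. It is *efficient* if it runs in time $\mathrm{poly}(p,B)$ and outputs rational matrices $\hat S,\hat L$.

**Corollary 3.** *Unless NP ⊆ BPP, no efficient learner for the true models in Theorem 1 or 2 returns, with probability $2/3$, a model in the corresponding output class within total variation distance $0.99$. Any constant below $1$ may replace $0.99$.*

**Functional equations.** Let the formula have $m$ clauses and $n\ge3$ variables, indexed by $k\in\mathbb Z_n$. For $v\in\{0,1\}$ put
$$\varphi_v(x)=\frac{x}{2x+1}+2v .$$
Let $c$ range over $0$ and the pairs $(C,\lambda)$, where $C$ is a clause and $\lambda$ is one of its literals. There are $K=(2n+1)(3m+1)$ unknown functions $Y^c_{k,v}$ and $Z^c$. They are subject to the following equations, for all indices:
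$$(2x+1)^2\sum_vY^c_{k+1,v}(x)-\sum_vY^c_{k,v}(\varphi_v(x))=2(2x+1)Z^c(x),\tag{1}$$
$$Y^0_{k,v}(x)=\sum_{\lambda\in C}Y^{C,\lambda}_{k,v}(x),\tag{2}$$
$$Y^{C,\lambda}_{k,v}(x)=0\quad\text{if setting variable $k$ to $v$ falsifies $\lambda$},\tag{3}$$
$$Z^c(x)=Z^c(x-\tfrac12).\tag{4}$$

**A bilinear form.** Let $D$ be a rank parameter and let $N=10D$. Each $x\in\{-1,\dots,-N\}$ is a *cell*, with the four points $x$, $x-\frac12$, $\varphi_0(x)$, $\varphi_1(x)$. These $4N$ points are distinct. Let $\pi$ be the monic polynomial that has them as roots.

For each unknown function $Y$, including the $Z^c$, and each point $\zeta$, introduce a real variable $y_\kappa$, where $\kappa=(Y,\zeta)$. It stands for $Y(\zeta)$. Write $x(\kappa)$ for the cell of $\zeta$.

At cell $x$, equations (1)–(4) read $\sum_\kappa h_{\kappa,l}y_\kappa=0$ for $l=1,2,\dots$. There are $O(K)$ of them, and they involve only that cell's variables. Define $h_{\kappa,0}$ so that $\sum_\kappa h_{\kappa,0}y_\kappa=y_{(Z^0,x)}$.

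A *left vector* $u$ consists of a polynomial $u_Y$ of degree at most $D$ for each $Y$, and scalars $f_{x,l}$ for $l\ge0$. A *right vector* $u'$ consists of polynomials $u'_Y$ of degree at most $4N-D-2$, and scalars $g_x$. Define the linear forms
$$\alpha_\kappa=u_Y(\zeta),\qquad \beta_\kappa=u'_Y(\zeta)/\pi'(\zeta),\qquad h_\kappa=\sum_{l\ge0}h_{\kappa,l}f_{x(\kappa),l},$$
where $\pi'$ is the derivative of $\pi$. Define the bilinear forms
$$\mathcal X(y)=\sum_\kappa y_\kappa\big(\alpha_\kappa\beta_\kappa+h_\kappa g_{x(\kappa)}\big),\qquad M=\sum_xf_{x,0}\,g_x .$$

The *diagonal blocks* of a bilinear form are its $K$ blocks $u_Y\times u'_Y$ and its block $f\times g$. A form $E$ is an *admissible error* if its block $(f_{x,0})_x\times(g_x)_x$ has spectral norm at most $1/3$ and all its other entries are negligible.

**Lemma 4 (Completeness).** *If the formula is satisfiable, there is a moderate $y$ with $\mathcal X(y)=M+\sum_YU_YV_Y$. Here $U_Y$ and $V_Y$ are moderate linear forms in $u_Y$ and $u'_Y$, and each $U_Y^2$ is a moderate combination of the $\alpha_\kappa^2$.*

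**Lemma 5 (Soundness).** *Suppose that $\mathcal X(y)$, for some real $y$ of arbitrary size, has the same diagonal blocks as $M+R+E$, where $\operatorname{rank}R\le D$ and $E$ is admissible. Then the formula is satisfiable.*

**Gadgets and tests.** The *left basis* of cell $x$ consists of its forms $\alpha_\kappa$ and $f_{x,l}$. Its *right basis* consists of its $\beta_\kappa$ and $g_x$. By interpolation, the bases of any $D/4$ cells are jointly linearly independent on each side.

A *gadget* $e$ is a pair $(\ell_e,\ell'_e)$ of a left and a right form. The gadgets of cell $x$ are the following, with $\kappa$ ranging over that cell:
$$(\alpha_\kappa+h_\kappa,\ \beta_\kappa+g_x),\quad(\alpha_\kappa-h_\kappa,\ \beta_\kappa-g_x),\quad(\alpha_\kappa,0),\quad(f_{x,0},0),\quad(0,g_x).$$
The products $\ell_e\ell'_e$ of the first two sum to $2(\alpha_\kappa\beta_\kappa+h_\kappa g_x)$.

A *test* for a pair of cells $(x,x')$ assigns values to the left basis of $x$ and the right basis of $x'$. If $x=x'$, we require that $\ell_e\ell'_e=0$ for every gadget $e$ of the cell.

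**Lemma 6 (Tests).** *Each pair of cells has a list of $O(K^2)$ tests with the following property. For every pair, let $X_{xx'}$ be a bilinear form in the left basis of $x$ and the right basis of $x'$ that vanishes on the list. Then $\sum_{x,x'}X_{xx'}$ has the same diagonal blocks as some $\mathcal X(y)$.*

**Parameters.** Fix $0<\eta<\min\{\varepsilon,(1-a-11b)/70\}$. For a large $P$, set
$$\theta=P^\eta,\quad\gamma=P^b\theta^3,\quad t=\gamma^3\theta^9,\quad N=P/t,\quad\Delta=t\gamma\theta^2,\quad d_0=\gamma^2\theta^6 .$$
We round $t$ up to a power of two and $D$ to an integer, which affects only constant factors. We take $P$ to be a large fixed power of the formula size, so that each fixed polynomial in $K$ and $\log P$ used below is at most $\theta$.

**The masked circuit.** By (F2), a linear circuit of size $N\,\mathrm{poly}(K,\log N)$ computes all the $\ell_e(u)$. We call the forms at its nodes, including its inputs, *wires*.

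Identify $\{0,\dots,t-1\}$ with the vertices of a hypercube. Let $H$ be its edge set and let $\partial:\mathbb R^H\to\mathbb R^t$ be its signed incidence matrix. A *left state* $\mathbf u$ consists of left vectors $u_0,\dots,u_{t-1}$ and a *mask* $\mu_e\in\mathbb R^H$ for each gadget. Put $\bar u=\sum_iu_i$. Each gadget also has a fixed positive integer $\omega_e$.

The left circuit takes $\mathbf u$ as input and does three things.

1. It runs one copy of the wires on each $u_i$.
2. For each gadget it forms the shares $s_e=(\ell_e(u_i))_i+\partial\mu_e$.
3. Using (F2), it evaluates $Q_e(z)=\sum_i\omega_e^is_{e,i}z^i$ at $z=1,\dots,2t-1$.

The right circuit is built in the same way, with the same $\omega_e$, and gives polynomials $Q'_e$. The entries of $\partial\mu_e$ sum to zero, so $Q_e(1/\omega_e)=\ell_e(\bar u)$. Interpolation therefore gives moderate numbers $\tau_{e,z}$ with
$$\ell_e(\bar u)\,\ell'_e(\bar u')=\sum_z\tau_{e,z}Q_e(z)Q'_e(z),\qquad\ell_e(\bar u)^2=\sum_z\tau_{e,z}Q_e(z)^2,\tag{5}$$
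and likewise for $\ell'_e(\bar u')^2$.

Let $\mathcal F_e$ be the set of forms in $s_e$ computed during step 3. Each has the shape $s\mapsto\sum_i\phi_i\omega_e^is_i$, where $\phi$ is rational and independent of $\omega$. For a set $A$ of gadgets, let $\mathcal F_A$ consist of $\bigcup_{e\in A}\mathcal F_e$ and the coordinate forms on $\mathbb R^t$.

**Lemma 7 (Independent points).** *Choose the $\omega_e$ as independent uniform integers with a sufficiently large polynomial number of bits. With probability at least $1-2^{-p}$, the following holds for all disjoint gadget sets $A,B$ and all nonempty $\Omega\subseteq\{0,\dots,t-1\}^2$. No combination of fewer than $|\Omega|$ matrices $\phi\otimes\phi'$, with $\phi\in\mathcal F_A$ and $\phi'\in\mathcal F_B$, equals $1$ throughout $\Omega$.*

We assume this event from now on. An *$A$-symbol* is one of the forms $\sigma_i$, $\mu_h$, or $\phi(\sigma+\partial\mu)$ with $\phi\in\mathcal F_A$, in the variables $(\sigma,\mu)\in\mathbb R^t\times\mathbb R^H$. A form is *invariant* if it does not depend on $\mu$. Let $\delta_i$ be the $i$th unit vector.

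**Lemma 8 (Cost of removing masks).**

*(a) For each set $\mathcal N$ of $d$ $A$-symbols there is a set $\operatorname{Leak}(\mathcal N)$ of at most $2d$ indices such that every invariant form in the span of $\mathcal N$ involves only the $\sigma_i$ with $i\in\operatorname{Leak}(\mathcal N)$. For any other $i$, there is a moderate $\mu$ such that all of $\mathcal N$ vanishes at $(\delta_i,\mu)$.*

*(b) Let $A,B$ be disjoint. Suppose that a combination of $d$ products of an $A$-symbol and a $B$-symbol is invariant in both arguments. Then it equals $\sigma^TW\sigma'$ for a matrix $W$ with at most $8d\log t$ nonzero entries.*

The whole left circuit has two kinds of symbols. The *wire symbols* of copy $i$ are the wires applied to $u_i$. The *private symbols* of gadget $e$, and of its cell, are the coordinates of $\mu_e$ and the forms $\phi(s_e)$ with $\phi\in\mathcal F_e$. Each circuit node is a combination of at most $1+\log t$ symbols. The same holds on the right. A *term* is the product of a left and a right symbol. Put
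$$\|\mathbf u\|_*^2=\Lambda^{-2}\|\mathbf u\|^2+2\sum_xf_{x,0}(\bar u)^2,\qquad\|\mathbf u'\|_*^2=\Lambda^{-2}\|\mathbf u'\|^2+2\sum_xg_x(\bar u')^2 .$$

**Lemma 9 (Extra edges do not help).** *Let $\Psi$ be a real combination of at most $P\gamma$ terms, and let $\rho\le P^a\theta$. Suppose that*
$$\Psi(\mathbf u,\mathbf u')=M(\bar u,\bar u')+R(\mathbf u,\mathbf u')+E(\mathbf u,\mathbf u'),\tag{6}$$
*where $\operatorname{rank}R\le2\rho$ and $|E(\mathbf u,\mathbf u')|\le\frac18\|\mathbf u\|_*\|\mathbf u'\|_*$. Then the hypothesis of Lemma 5 holds.*

**The graphical model.** By inserting copies, we put both circuits into the following form at a constant factor in size.

- Each gate is a scalar multiple of one parent, or the sum of two parents.
- Each parent of a sum is a unary gate with no other child.
- A sum has at most one child, and every other node has at most two.
- The outputs are unary leaves.

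The vertices of $G$ are the nodes of the two circuits. We join each gate to its parents, the two parents of each sum to each other, and each output $Q_e(z)$ to $Q'_e(z)$. The maximum degree is three, and $P\le p\le P\theta$.

For $X\in\mathbb R^p$, let $\mathbf u,\mathbf u'$ be its values on the inputs. Let $\xi$ list the *gate errors*: the value at each gate minus the prescribed combination of its parents. The map $X\mapsto(\mathbf u,\mathbf u',\xi)$ is invertible, and both directions have polynomial bit size. Define
$$\tilde\Theta[X]=\|\mathbf u\|_*^2+\|\mathbf u'\|_*^2+2M(\bar u,\bar u')+\Lambda^{12}\|\xi\|^2 .\tag{7}$$
This form is at least $\Lambda^{-2}(\|\mathbf u\|^2+\|\mathbf u'\|^2)+\Lambda^{12}\|\xi\|^2$, so it is positive definite.

**Scope.** The hard models have condition number $2^{\mathrm{poly}(p)}$. They rule out running times polynomial in the logarithm of the condition number, and do not conflict with guarantees for well-conditioned models. We do not know whether the exponent $b$ in Theorem 1 can approach $1$, or whether that theorem holds with one true latent variable.

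## Appendix

### Proof of Lemma 4

Let $(v_k)$ be a satisfying assignment. The map $\varphi_v$ sends $[0,3]$ into $[2v,2v+\frac37]\subset[0,3]$. A fixed point of the composition of the $\varphi_{v_k}$ therefore gives numbers $z_k$, $k\in\mathbb Z_n$, with $z_k=\varphi_{v_k}(z_{k+1})$. The cell points lie in $(-\infty,-1]\cup(\frac12,1]\cup(\frac52,3]$, so they are at distance at least $1/14$ from every $z_k$.

Set $Z^0=1$ and $Y^0_{k,v}(x)=\mathbf 1[v=v_k]/(x-z_k)$. In each clause, choose one true literal and give it the same functions. Set all other functions to zero. Equations (2)–(4) are immediate. Equation (1) follows from the identity
$$\frac{1}{(2x+1)^2\,(\varphi_v(x)-\varphi_v(z))}=\frac1{x-z}-\frac1{x+1/2}.$$

Let $y$ list the values of these functions. The $f\times g$ block of $\mathcal X(y)$ is then $M$. For a polynomial $F$ of degree at most $4N-2$, Lagrange interpolation gives
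$$\sum_\zeta\frac{F(\zeta)}{\pi'(\zeta)}=0,\qquad\sum_\zeta\frac{F(\zeta)}{\pi'(\zeta)(\zeta-z)}=-\frac{F(z)}{\pi(z)}.$$
Take $F=u_Yu'_Y$. Block $Y$ is then either zero or the product of $U_Y=u_Y(z_k)$ and $V_Y=-u'_Y(z_k)/\pi(z_k)$. Interpolating the polynomial $u_Y^2$ expresses $U_Y^2$ through the $\alpha_\kappa^2$. ∎

### Proof of Lemma 5

We use the chordal metric $\chi(z,z')=|z-z'|/\sqrt{(1+|z|^2)(1+|z'|^2)}$ on the Riemann sphere. The maps $\varphi_0,\varphi_1$ have matrices $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}5&2\\2&1\end{smallmatrix}\right)$, which form a free basis of the group in (F4). They have norm at most $6$, so the maps and their inverses are $36$-Lipschitz.

A polynomial $q$ of degree at most $D$ with unit coefficient vector has $D$ roots on the sphere, counting roots at infinity. Factoring it into linear forms shows that
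$$|q(z)|\ge(\delta/2)^D\quad\text{when $z$ has chordal distance at least $\delta$ from every root.}\tag{8}$$

*Step 1: rational approximants.* In the block $(f_{x,l})_{l\ge1}\times g$ of $\mathcal X(y)$, the columns have disjoint supports. Their norms are therefore the singular values of the block. So at all but $D$ cells, equations (1)–(4) hold with negligible error. The same argument for the diagonal matrix in rows $f_{x,0}$ of $\mathcal X(y)-M$ gives
$$|y_{(Z^0,x)}-1|\le1/3\quad\text{at all but $D$ cells.}\tag{9}$$

Block $Y$ has $D+1$ rows and is negligibly close to rank $D$. Hence there is a polynomial $q_Y$ of degree at most $D$, with unit coefficient vector, such that
$$\sum_\zeta y_{(Y,\zeta)}\,q_Y(\zeta)\,\zeta^j/\pi'(\zeta)$$
is negligible for $0\le j\le4N-D-2$. The vectors $(w_\zeta)$ with $\sum_\zeta w_\zeta\zeta^j/\pi'(\zeta)=0$ for all these $j$ are exactly the evaluations of polynomials of degree at most $D$. By (F1), some such polynomial $P_Y$ makes $q_Y(\zeta)y_{(Y,\zeta)}-P_Y(\zeta)$ negligible for every $\zeta$. From now on, $Y$ denotes the function $P_Y/q_Y$.

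Substitute these functions into one of the equations, which has at most five summands. Clear denominators, using $(2x+1)^Dq_Y(\varphi_v(x))$ as the denominator of $Y(\varphi_v(x))$. The numerator has degree at most $5D+2$. It is negligible at $N-D\ge5D+3$ cells, because the denominators are moderate there. So its coefficients are negligible. This argument needs no bound on $P_Y$.

*Step 2: each $Z^c$ is nearly constant.* Write $Z^c=P_c/q_c$. One of the lines $\operatorname{Im}z=1,\dots,D+1$ is at distance at least $1/2$ from all roots of $q_c$. On this line take $D+1$ points spaced by $1/2$, starting on the imaginary axis.

By (4), (8) and Step 1, the values of $Z^c$ at these points differ negligibly from a single number $z^c$. Hence $P_c-z^cq_c$ has negligible coefficients. Some cell satisfying (9) is at distance at least $1/2$ from all roots of $q_0$. It follows that $|z^0-1|\le1/2$.

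*Step 3: residues form a flow.* Let $\mathcal Z_0$ consist of $\infty$ and the roots of all the $q_Y$. Put $\mathcal Z=\mathcal Z_0\cup\varphi_0^{-1}\mathcal Z_0\cup\varphi_1^{-1}\mathcal Z_0$ and $n_0=|\mathcal Z|$. Note that $\varphi_v^{-1}(\infty)=-\frac12$ for both values of $v$.

Let $T=C_1^{\,nn_0}$ for a large absolute constant $C_1$. By pigeonhole, there is $\delta\in\{T^{-1},\dots,T^{-n_0^2}\}$ such that no distance in $\mathcal Z$ lies in $(\delta,T\delta]$. Then $1/\delta$ is moderate. The set $\mathcal Z$ splits into *islands* of diameter at most $\delta$, separated by more than $T\delta$. Write $[z]$ for the island of $z$.

If an island $I$ meets $\mathcal Z_0$, the Lipschitz bound places $\varphi_v^{-1}(I\cap\mathcal Z_0)$ inside a single island $I^v$. The same bound shows that $I\mapsto I^v$ is injective.

Define a directed graph $\Gamma$ on the pairs $(k,I)$. For each $k$, $v$ and each $I$ meeting $\mathcal Z_0$, it has an edge $(k,I)\to(k+1,I^v)$ labeled $v$. Let $\nu^c$ assign to this edge the sum of the residues of $Y^c_{k,v}\,dx$ in $I$. By the residue theorem,
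$$\sum_{\text{edges}}\nu^0=0.\tag{10}$$

Divide (1) by $(2x+1)^2$, and integrate around a chordal circle of radius $2\delta$ centered at a point of $I$. This circle stays at distance at least $\delta$ from $\mathcal Z$ and has moderate length. By (8) and Steps 1–2, the equation holds on it with negligible error, even with $Z^c$ replaced by $z^c$.

The derivative of $\varphi_v$ is $(2x+1)^{-2}$, and residues are invariant under a change of coordinate. Up to negligible error, we obtain
$$(\text{outflow}-\text{inflow})\text{ of }\nu^c\text{ at }(k,I)\;=\;z^c\big(\mathbf 1[-\tfrac12\in I]-\mathbf 1[\infty\in I]\big).\tag{11}$$
Integrating (2) and (3) shows that the $\nu^c$ satisfy those equations edge by edge, again with negligible error.

These relations and (10) form a homogeneous integer system in $(\nu^c,z^c)$. Take real parts and apply (F1). We obtain an exact real solution with $z^0\ne0$.

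*Step 4: each component of $\Gamma$ has at most one cycle.* We allow walks to traverse edges in either direction. Each vertex has at most one incoming and one outgoing edge with each label. A walk without backtracking therefore spells a reduced word, so the fundamental group of a component embeds in $\langle\varphi_0,\varphi_1\rangle$.

Suppose that a component has two independent cycles. A spanning tree then gives two closed walks at one vertex, of length at most $J=2nn_0$, whose matrices $w_1,w_2$ generate a free group of rank two.

Choose a representative point in each island, and let $z$ represent the base vertex. Each step of a walk maps one representative to within $37\delta$ of the next. By induction, $\chi(w_iz,z)\le73^J\delta$. Also $\|w_i\|\le6^J$.

The unit vector in $\mathbb C^2$ that represents $z$ is thus an approximate eigenvector of both matrices. Its image under $w_1w_2-w_2w_1$ has norm at most $4\|w_1\|\|w_2\|73^J\delta$. Hence
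$$|\det(w_1w_2-w_2w_1)|\le8\cdot6^{4J}\,73^J\delta<1 .$$
This determinant is an integer, so it is zero. By (F4) the matrices share an eigenvector, so they generate a solvable group. This is a contradiction.

*Step 5: reading off an assignment.* Call a component *graded* if it has a height function $\operatorname{ht}$ that increases by one along every edge. The vertices $(k,[\infty])$ and $(k+1,[-\frac12])$ are joined by two parallel edges. By Step 4 these form the only cycle of their component, which is therefore graded. So all sources and sinks in (11) lie in graded components.

The sum of $\nu^0$ over the edges of the graded components equals
$$\sum_{\text{vertices}}\operatorname{ht}\cdot(\text{inflow}-\text{outflow})=z^0\sum_k\big(\operatorname{ht}(k,[\infty])-\operatorname{ht}(k+1,[-\tfrac12])\big)=-nz^0\ne0 .$$
By (10), $\nu^0$ is nonzero on some component that is not graded. This component has exactly one cycle, and every $\nu^c$ restricts to a multiple of the circulation around it.

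The cycle has nonzero signed length, so for each $k$ it contains an edge from layer $k$ to layer $k+1$. Let $v_k$ be the label of one such edge. For each clause $C$, equation (2) gives a literal $\lambda$ such that $\nu^{C,\lambda}$ is nonzero on the whole cycle. By (3), the assignment $(v_k)$ does not falsify $\lambda$. So it satisfies every clause. ∎

### Proof of Lemma 6

For $x\ne x'$, use all pairs of unit assignments. These force $X_{xx'}=0$. For $x=x'$, use two kinds of tests, in which unlisted values are zero.

- For $\kappa\ne\kappa'$, set $\alpha_\kappa=1$ and $\beta_{\kappa'}=1$.
- For each $l\ge0$ and each sign, set $f_{x,l}=g_x=1$, and set $\alpha_\kappa=\pm h_{\kappa,l}$ and $\beta_\kappa=\mp1$ for all $\kappa$.

In each case, every gadget has a vanishing factor.

Let $y_\kappa$ be the coefficient of $\alpha_\kappa\beta_\kappa$ in $X_{xx}$. The first tests remove the monomials $\alpha_\kappa\beta_{\kappa'}$ with $\kappa\ne\kappa'$. Adding the second test for the two signs shows that $f_{x,l}g_x$ has coefficient $\sum_\kappa h_{\kappa,l}y_\kappa$. The remaining monomials $\alpha_\kappa g_x$ and $f_{x,l}\beta_\kappa$ do not affect the diagonal blocks. ∎

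### Proof of Lemma 7

Fix $A$, $B$, $\Omega$ and a list of fewer than $|\Omega|$ products. Treat the $\omega_e$ as indeterminates. Let $\mathbf B(\omega)$ be the matrix whose columns are these products restricted to $\Omega$.

Suppose that the all-ones vector lies in its column space over $\mathbb Q(\omega)$. Take new indeterminates $\lambda,\lambda'$. Substitute $\lambda\omega_e$ for $\omega_e$ when $e\in A$, and $\lambda'\omega_e$ when $e\in B$. Since $A$ and $B$ are disjoint, this defines a field embedding. Up to column scalings, it multiplies row $(i,j)$ by $\lambda^i\lambda'^j$.

It follows that $(\lambda^{-i}\lambda'^{-j})_{(i,j)\in\Omega}$ lies in the column space of $\mathbf B(\omega)$ over $\mathbb Q(\omega,\lambda,\lambda')$. But $\mathbf B(\omega)$ has a nonzero left null vector over $\mathbb Q(\omega)$, and these monomials are linearly independent over that field. This is a contradiction.

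So some left null vector has nonzero coordinate sum. By Cramer's rule, its entries can be taken to be polynomials of degree at most $2t^3$. The claim holds for this list whenever their sum is nonzero at the chosen $\omega$. There are $2^{\mathrm{poly}(p)}$ choices of $A$, $B$, $\Omega$ and the list. The Schwartz–Zippel lemma and a union bound finish the proof. ∎

### Proof of Lemma 8

(a) If $d\ge t/2$, let $\operatorname{Leak}(\mathcal N)$ contain all indices. Otherwise, delete the hypercube edges $h$ with $\mu_h\in\mathcal N$, and let $\Omega$ be the component given by (F3). Let $\operatorname{Leak}(\mathcal N)$ consist of the complement of $\Omega$ and the indices $i$ with $\sigma_i\in\mathcal N$.

A form in the span of $\mathcal N$ is $\psi(\sigma+\partial\mu)$ plus a combination of the coordinates $\sigma_i$ and $\mu_h$ in $\mathcal N$. If it is invariant, the coefficient vector $\psi$ is constant along every undeleted edge, and hence on $\Omega$. Now $\psi$ is a combination of at most $d<|\Omega|$ members of $\mathcal F_A$. Lemma 7, applied to $\Omega\times\{0\}$ with $B=\emptyset$, shows that the constant is zero. This proves the first claim.

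For the second claim, suppose that the linear system in $\mu$ is inconsistent. Then some combination of $\mathcal N$ is invariant and nonzero at $\sigma=\delta_i$, so $i\in\operatorname{Leak}(\mathcal N)$. When the system is consistent, Cramer's rule gives a moderate solution.

(b) We may assume that $8d\log t<t^2$. For a hypercube edge $h=\{i,i'\}$, set $\sigma=\delta_i-\delta_{i'}$, and choose $\mu$ supported on $h$ with $\sigma+\partial\mu=0$. The only left symbols that are nonzero at this point are $\sigma_i$, $\sigma_{i'}$ and $\mu_h$. Suppose that they occur in $d_h$ of the products.

The difference between rows $i$ and $i'$ of $W$ is then an invariant combination of at most $d_h$ $B$-symbols. By (a), it has at most $2d_h$ nonzero entries. Also $\sum_hd_h\le d\log t$. The same argument applies to columns.

View $W$ as a function on a hypercube with $t^2$ vertices. We have shown that it changes value across at most $4d\log t$ edges. By (F3), it is constant on a set of at least $t^2-4d\log t>d$ entries. Setting both masks to zero writes $W$ as a combination of at most $d$ products from $\mathcal F_A\times\mathcal F_B$. By Lemma 7, the constant is zero. ∎

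### Proof of Lemma 9

The choice of parameters gives $\rho\Delta^2t\theta^2=O(P^{a+11b}\theta^{67})$, which is at most $P$. Thus
$$\rho\Delta^2\le N/\theta^2.\tag{12}$$
Call a cell *heavy* if its private symbols occur in more than $\Delta$ terms. There are at most $2P\gamma/\Delta=2N/\theta^2$ heavy cells.

*Step 1: removing the low-rank term from the masks.* Restrict the right argument of $\Psi$ to the mask coordinates of cells that are not heavy. On these coordinates, $M$ vanishes and $E$ is negligible.

By taking a set of maximum volume, choose at most $2\rho$ *pivot* columns of the restricted $R$ that span all its columns with coefficients in $[-1,1]$. Each column of the restricted $\Psi$ is then the same combination of its pivot columns, up to negligible error.

Mark every left symbol that shares a term with a right private symbol of a pivot's cell. This marks at most $2\rho\Delta$ symbols. Repeat the procedure with left and right exchanged.

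Let $\mathcal Q$ consist of the heavy cells and the cells with a marked private symbol. Let $\mathcal W,\mathcal W'$ be the spans of the wires underlying the marked wire symbols. Let $\mathcal C$ be the space of left vectors annihilated by $\mathcal W$ and by the left bases of the cells in $\mathcal Q$. Define $\mathcal C'$ in the same way on the right.

Suppose that some set of at most $\Delta+1$ cells outside $\mathcal Q$ has left bases that are dependent on $\mathcal C$, or right bases that are dependent on $\mathcal C'$. Add these cells to $\mathcal Q$, update $\mathcal C$ and $\mathcal C'$, and repeat.

As long as $|\mathcal Q|\le D/4$, the bases of its cells are independent on the full space. So each round strictly enlarges the intersection of their span with $\mathcal W$ or with $\mathcal W'$. There are therefore at most $4\rho\Delta$ rounds. By (12), we end with $|\mathcal Q|=O(N/\theta^2)$, which is indeed below $D/4$.

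Call a left state *clean* if every $u_i$ lies in $\mathcal C$ and the masks of the cells in $\mathcal Q$ are zero. Define clean right states likewise. Marked symbols vanish on clean states, and hence so do the pivot columns and rows of $\Psi$. The following condition therefore holds up to negligible error:

> (∗) $\Psi(\mathbf u,\mathbf u')=0$ whenever both states are clean and one of them consists only of masks.

This is a rational linear system of polynomial bit size in the coefficients of the terms. By (F1), a negligible change of these coefficients makes (∗) exact. We make this change.

*Step 2: thin pairs.* In Steps 2 and 3 we consider only cells outside $\mathcal Q$. For gadgets $e,e'$, let $\Phi_{ee'}$ be the part of $\Psi$ whose terms pair a left private symbol of $e$ with a right private symbol of $e'$. View it as a form in $(\sigma,\mu)$ and $(\sigma',\mu')$, where $\sigma$ stands for $(\ell_e(u_i))_i$ and $\mu$ for $\mu_e$.

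Call an ordered pair of cells *thin* if at most $d_0$ terms join their private symbols, and *thick* otherwise.

Take $e,e'$ from a thin pair. Let $\mathcal U,\mathcal V$ be the spans of the left and right symbols in $\Phi_{ee'}$, and let $\mathcal U_0,\mathcal V_0$ be their invariant subspaces. By (∗), $\Phi_{ee'}$ vanishes when $\sigma=\sigma'=0$. Hence
$$\Phi_{ee'}\in\mathcal U_0\otimes\mathcal V+\mathcal U\otimes\mathcal V_0.\tag{13}$$
Let $I_{ee'}$ and $J_{ee'}$ be the Leak sets of these left and right symbols. Each has size at most $2d_0$.

For an index $j$, let $\mathcal N_e(j)$ consist of the left private symbols of $e$ that occur

- in a term with a right wire symbol of copy $j$, or
- in some thin $\Phi_{ee'}$ with $j\in J_{ee'}$.

Define $\mathcal N'_{e'}(i)$ symmetrically. Then $\sum_{e,j}|\mathcal N_e(j)|\le3d_0P\gamma$, and the same bound holds on the right.

Choose $i,j$ independently and uniformly. Say that gadget $e$ *fails* if $i\in\operatorname{Leak}(\mathcal N_e(j))$ or $j\in\operatorname{Leak}(\mathcal N'_e(i))$. The expected number of failing gadgets is at most
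$$12d_0P\gamma/t^2=O(N/\theta^3).\tag{14}$$

If $e$ does not fail, Lemma 8(a) gives a moderate point $\tau_e=(\delta_i,\mu^{(e)})$ at which $\mathcal N_e(j)$ vanishes. It also gives a moderate point $\tau'_e=(\delta_j,\mu'^{(e)})$ at which $\mathcal N'_e(i)$ vanishes.

For two such gadgets in a thin pair, $\Phi_{ee'}(\tau_e,\tau'_{e'})=0$. Indeed, if $i\notin I_{ee'}$, then $\mathcal U_0$ vanishes at $\tau_e$. Otherwise all of $\mathcal V$ vanishes at $\tau'_{e'}$. This disposes of the first summand in (13), and the second is symmetric.

*Step 3: thick pairs.* Fix a thick pair $(x,x')$ and one of its tests from Lemma 6. Since $x'$ is not heavy, its right private symbols share terms with at most $\Delta$ cells. By Step 1, some $u\in\mathcal C$ takes the test's values on the left basis of $x$ and vanishes on the left bases of all other such cells. Choose $u'\in\mathcal C'$ symmetrically.

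Let $A$ be the set of gadgets of $x$ with $\ell_e(u)\ne0$. Let $B$ be the set of gadgets of $x'$ with $\ell'_e(u')\ne0$. By the definition of a test, $A$ and $B$ are disjoint.

Let $\Psi_{xx'}$ be the part of $\Psi$ whose terms involve a left private symbol of $x$ or a right private symbol of $x'$. It has at most $2\Delta$ terms. On clean states, (∗) shows that it does not depend on the left masks of $x$ or the right masks of $x'$.

Evaluate $\Psi_{xx'}$ on the clean state with copies $(\sigma_0u,\dots,\sigma_{t-1}u)$, masks $\mu_e=\ell_e(u)\mu$ in cell $x$, and all other masks zero. Use the analogous right state. The private symbols of other cells that occur in $\Psi_{xx'}$ then vanish. Every remaining symbol becomes a multiple of an $A$-symbol on the left, or of a $B$-symbol on the right.

By Lemma 8(b), the result is $\sigma^TW\sigma'$, where $W$ has at most $16\Delta\log t$ nonzero entries. This matrix does not depend on $(i,j)$. Say that the pair *fails* if $W_{ij}\ne0$ for one of its tests. There are at most $P\gamma/d_0$ thick pairs, with at most $\theta$ tests each. The expected number of failing pairs is therefore at most
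$$\frac{P\gamma}{d_0}\cdot\theta\cdot\frac{16\Delta\log t}{t^2}=O(N/\theta^2).\tag{15}$$

Suppose that neither the pair nor any gadget of $x$ or $x'$ fails. Take $\sigma=\delta_i$ and $\sigma'=\delta_j$. Change the masks in $x$ and $x'$ to $\ell_e(u)\mu^{(e)}$ and $\ell'_{e'}(u')\mu'^{(e')}$. The value of $\Psi_{xx'}$ remains $W_{ij}=0$. Every term that joins a wire symbol to a private symbol now vanishes. Hence the form
$$X_{xx'}=\sum_{e\in x,\ e'\in x'}\Phi_{ee'}(\tau_e,\tau'_{e'})\,\ell_e\,\ell'_{e'}\tag{16}$$
vanishes on the test. For a thin pair without failing gadgets, (16) is zero by Step 2.

*Step 4: conclusion.* The expected number of terms that join a wire symbol of copy $i$ to a wire symbol of copy $j$ is at most $P\gamma/t^2=O(N/\theta^2)$. By (14) and (15), we can fix $(i,j)$ so that the number of these terms and the number of failures are both $O(N/\theta^2)$.

Add to $\mathcal Q$ every cell involved in a failure, and shrink $\mathcal C,\mathcal C'$ accordingly. Each basis has at most $\theta$ elements, so these spaces have codimension $O(N/\theta)$.

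For a left vector $u$, let $\iota(u)$ be the state with $u$ in copy $i$, zero in the other copies, and masks $\ell_e(u)\mu^{(e)}$. We take $\mu^{(e)}=0$ in the cells of $\mathcal Q$. Define $\iota'$ likewise, using copy $j$. Both are moderate linear maps, and the copies of $\iota(u)$ sum to $u$.

Let $X$ be the sum of the forms (16) over $x,x'\notin\mathcal Q$. By Lemma 6, $X$ has the diagonal blocks of some $\mathcal X(y)$. On $\mathcal C\times\mathcal C'$, the form $\Psi(\iota u,\iota'u')$ equals $X$ plus the $O(N/\theta^2)$ terms between wires. The two forms therefore differ by rank $O(N/\theta)$ on the whole space.

By (6), it follows that $X=M+R'+E'$ with
$$\operatorname{rank}R'\le2\rho+O(N/\theta)\le D .$$
Here $E'$ is $E(\iota u,\iota'u')$ plus the negligible change made in Step 1. Finally, for unit vectors, $\|\iota u\|_*$ and $\|\iota'u'\|_*$ differ negligibly from $\sqrt2\,\|(f_{x,0})_x\|$ and $\sqrt2\,\|(g_x)_x\|$. So $E'$ is admissible. ∎

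### Proof of Theorem 1

*Satisfiable formulas.* Take $y$, $U_Y$ and $V_Y$ from Lemma 4. By (5), there is a combination $\mathcal R[X]$ of squares of output nodes, and of products along the edges between outputs, which at $\xi=0$ equals
$$2\mathcal X(y)(\bar u,\bar u')+2\sum_xf_{x,0}(\bar u)^2+2\sum_xg_x(\bar u')^2+\Lambda^4\sum_YU_Y(\bar u)^2 .$$
Its coefficients are at most a moderate multiple of $\Lambda^4$. Define
$$S^*[X]=\Lambda^{-2}(\|\mathbf u\|^2+\|\mathbf u'\|^2)+\Lambda^{12}\|\xi\|^2+\mathcal R[X],$$
$$L^*[X]=\sum_Y\big(\Lambda^2U_Y(\bar u)+\Lambda^{-2}V_Y(\bar u')\big)^2 .$$
Then $S^*$ is supported on $G$, and $L^*\succeq0$ has rank at most $K\le p^\varepsilon$.

Put $\Theta^*=S^*-L^*$. By Lemma 4 and (7), at $\xi=0$ we have
$$(\Theta^*-\tilde\Theta)[X]=-\Lambda^{-4}\sum_YV_Y(\bar u')^2 .$$
A nonzero $\xi$ changes this by at most a moderate multiple of $\Lambda^4\|\xi\|(\|\mathbf u\|+\|\mathbf u'\|+\|\xi\|)$.

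If $\tilde\Theta[X]=1$, then $\|\mathbf u\|,\|\mathbf u'\|\le\Lambda$ and $\|\xi\|\le\Lambda^{-6}$, so both contributions are negligible. All eigenvalues of $\tilde\Theta^{-1}\Theta^*$ are thus negligibly close to $1$. Hence $\Theta^*\succ0$, and Pinsker's inequality gives $d_{TV}(\Theta^*,\tilde\Theta)\le2^{-p}$.

*Unsatisfiable formulas.* Assume the event of Lemma 7, and put $\rho=p^a\le P^a\theta$. Suppose that some $\hat\Theta=\hat S-\hat L\in\mathrm{SL}(p^{1+b},\rho)$ has affinity greater than $e^{-\rho/2000}$ with $\tilde\Theta$.

Each eigenvalue of $\tilde\Theta^{-1}\hat\Theta$ outside $[7/8,9/8]$ contributes a factor of at most $e^{-1/2000}$ to the affinity. So there are at most $\rho$ such eigenvalues. Consequently $\hat S=\tilde\Theta+R+E$, where $\operatorname{rank}R\le2\rho$ and
$$|E(X,X')|\le\tfrac18\sqrt{\tilde\Theta[X]\,\tilde\Theta[X']}.$$

Let $X$ be the error-free evaluation of the left circuit on $\mathbf u$, with zeros on the right circuit. Let $X'$ be the error-free evaluation of the right circuit on $\mathbf u'$, with zeros on the left. By (7), the form $\Psi(\mathbf u,\mathbf u')=X^T\hat SX'$ satisfies (6). It is a combination of at most $p^{1+b}(1+\log t)^2\le P\gamma$ terms. Lemmas 9 and 5 now show that the formula is satisfiable, a contradiction. ∎

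### Proof of Theorem 2

Use the same construction with $t=1$ and all $\omega_e=1$. There are no masks, and the outputs are $\ell_e(u)$ and $\ell'_e(u')$. Add an edge between every two left inputs. Also add an edge between each coefficient of $u_Y$ and each coefficient of $u'_{Y'}$, for all $Y\ne Y'$.

If the formula is satisfiable, take
$$L^*[X]=\Big(\Lambda^2\sum_YU_Y(u)+\Lambda^{-2}\sum_YV_Y(u')\Big)^2,$$
which has rank at most one. The new edges let us add $\Lambda^4U_YU_{Y'}+2U_YV_{Y'}$ to $\mathcal R$ for every ordered pair $Y\ne Y'$. The first half of the proof of Theorem 1 then applies as before.

Conversely, let $\hat S$ be supported on $G$. The form $\Psi$ in the second half of that proof is a combination of the $\ell_e\ell'_e$, plus entries outside the diagonal blocks. Each $\ell_e\ell'_e$ vanishes on all tests of its cell. By Lemma 6, $\Psi$ has the diagonal blocks of some $\mathcal X(y)$. If the affinity exceeds $e^{-\rho/2000}$ and $2\rho\le D$, then (6) holds with an admissible error, and Lemma 5 shows that the formula is satisfiable.

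Here $p=D\,\mathrm{poly}(K,\log D)$. Taking $D$ to be a large power of $K$ gives $2p^{1-\varepsilon}\le D$. For degree three, attach each new edge to its own pair of leaf copies of the two inputs. Then $p=D^2\,\mathrm{poly}(K,\log D)$, and $2p^{1/2-\varepsilon}\le D$. ∎

### Proof of Corollary 3

Given a formula, construct $(G,\tilde\Theta)$. In the satisfiable case, the model $\Theta^*$ above obeys the eigenvalue bounds with a known $B=\mathrm{poly}(p)$. Run the learner for its allotted time on samples from $\tilde\Theta$. These can be generated to the required precision in polynomial time, with exponentially small statistical error.

Accept if the output lies in the permitted class and has affinity at least $0.009$ with $\tilde\Theta$. This can be checked in polynomial time, since
$$\operatorname{Aff}(\tilde\Theta,\hat\Theta)^4=\frac{\det\tilde\Theta\,\det\hat\Theta}{\det\big((\tilde\Theta+\hat\Theta)/2\big)^2}.$$

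If the formula is satisfiable, the learner's input is within total variation distance $\mathrm{poly}(p)\,2^{-p}$ of a valid input. We then accept with probability at least $2/3-o(1)$. If it is unsatisfiable, part 2 of the relevant theorem shows that we accept with probability $o(1)$. So 3-SAT is in BPP. For a constant other than $0.99$, adjust the acceptance threshold. ∎
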